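# How many stochastic trends can functional principal component analysis count?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number $\varphi$ of stochastic trends in a cointegrated functional time series can be estimated by testing successive principal component scores for stationarity. No upper bound on $\varphi$ has to be specified, and this note asks how large $\varphi$ may then be. We answer this for Gaussian linear processes with sample size $T$ and bandwidth $h$. With ordinary principal components the procedure breaks down at $\varphi\asymp(T/h)^{2/3}$, even if the trends are exogenous. With the modified components of Seo (2020) it works whenever $\varphi=o(T/h)$, and in the part of this range beyond $(T/h)^{2/3}$ it is consistent at a fixed significance level. The reason is that the modification reverses the sign of a bias, which we compute. The order $T/h$ cannot be improved.

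## 1. Introduction

Functional principal component analysis (FPCA) is the usual first step in studying a cointegrated functional time series (FTS). Chang et al. (2016) showed that the leading sample eigenvectors estimate the span of the stochastic trends. Building on Phillips and Hansen (1990) and Harris (1997), Seo (2020) modified the eigenproblem to remove the effect of endogeneity. He derived an estimator of the number $\varphi$ of trends: for $r=0,1,\dots$, test the $(r+1)$th score for stationarity, and stop at the first acceptance. Its advantage over the top-down procedures of Chang et al. (2016) and Nielsen et al. (2023) is that it needs no upper bound for $\varphi$.

The theory behind this estimator holds $\varphi$ fixed. This note asks whether the procedure has an implicit upper bound, and whether the modification changes it. For tests of level $\alpha$, we find the following limits for the probability of a correct count, together with explicit transition curves between the first two rows.

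| Number of trends | Ordinary FPCA, exogenous trends | Modified FPCA |
|---|---|---|
| $\varphi\ll(T/h)^{2/3}$ | $1-\alpha$ | $1-\alpha$ |
| $(T/h)^{2/3}\ll\varphi\ll T/h$ | $0$ | $1$ |
| $\varphi\gg T/h$ | $0$ | $0$ |

For fixed $\varphi$ and exogenous trends, the two statistics have the same null limit and the modification appears unnecessary. The middle row shows that this conclusion fails when there are many trends.

The statistics descend from Kwiatkowski et al. (1992), Shin (1994) and Harris (1997), all of whom work in fixed dimension. Zhang et al. (2019) estimate the cointegration rank by a different eigenanalysis in dimension $o(T^{1/2})$, without assuming Gaussianity. Our results allow an infinite dimensional stationary component, endogeneity and, for a suitable bandwidth, any $\varphi=o(T^{3/4})$. Onatski and Wang (2018) and Bykhovskaya and Gorin (2022) study Johansen-type statistics in large autoregressions, where no bandwidth is involved. We know of no earlier treatment of KPSS-type cointegration tests with a diverging number of trends.

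Section 2 gives the model, Section 3 expands the two statistics, and Section 4 applies the expansions to the estimation of $\varphi$. Section 5 discusses limitations. The proofs are in the appendix.

Throughout, $\mathcal H$ is a real separable Hilbert space. A prime denotes the adjoint, so $xy'$ is the map $v\mapsto\langle y,v\rangle x$. We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert–Schmidt norms, and $\dagger$ for the Moore–Penrose inverse. Orders $O_p$ and $o_p$ refer to the operator norm. Positive constants $c,C$ do not depend on $T$ and may change from line to line.

## 2. Cointegrated FTS with many stochastic trends

Let $\varepsilon_t$, $t\in\mathbb Z$, be independent sequences of independent standard normal variables, and let $\Phi_j:\ell^2\to\mathcal H$ be Hilbert–Schmidt operators. Put $\Phi(1)=\sum_{j\ge0}\Phi_j$ and $\tilde\Phi_j=-\sum_{i>j}\Phi_i$. We observe
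$$X_t=\mu+\Phi(1)\sum_{s=1}^t\varepsilon_s+\sum_{j\ge0}\tilde\Phi_j\varepsilon_{t-j},\qquad t=0,\dots,T.$$
This is the Gaussian case of the intercept model (Model D1) of Seo (2020), with parameters that may depend on $T$. The space $\mathcal H^N=\operatorname{ran}\Phi(1)$ has finite dimension $\varphi$. Its orthogonal complement is $\mathcal H^S$, and the corresponding projections are $P^N$ and $P^S$.

For $\mathcal E_t=P^N\Delta X_t+P^S(X_t-\mu)$, let $\Omega=\sum_{j\in\mathbb Z}\mathbb E[\mathcal E_{t-j}\mathcal E_t']$ and $\Gamma=\sum_{j\ge0}\mathbb E[\mathcal E_{t-j}\mathcal E_t']$. Blocks are written $\Omega^{NS}=P^N\Omega P^S$ and so on, and $\Omega^{S.N}=\Omega^{SS}-\Omega^{SN}(\Omega^{NN})^\dagger\Omega^{NS}$. We call the trends *exogenous* if $\Omega^{NS}=\Gamma^{NS}=0$. Let $\Sigma$ be the covariance operator of $P^SX_t-\Omega^{SN}(\Omega^{NN})^\dagger\Delta X_t$.

**Assumption M.**

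1. $\sum_j(1+j)^3(\|P^N\Phi_j\|+\|P^S\Phi_j\|_2)\le C$.
2. $\Omega^{NN}\succeq cP^N$.
3. The two largest eigenvalues of $\Sigma$ differ by at least $c$, and its leading unit eigenvector $w$ satisfies $\langle\Omega^{S.N}w,w\rangle\ge c$.

**Remark 2.1.** The trends have comparable strength. Their increments may be serially correlated and correlated with the stationary component. The third condition identifies the score that is tested under the true hypothesis.

## 3. FPCA-based statistics and asymptotic results

### 3.1 Ordinary FPCA

For $z\in\mathbb R^T$ with sample mean zero, define
$$Q(z)=\frac{T^{-2}\sum_{t=1}^T\big(\sum_{s\le t}z_s\big)^2}{T^{-1}\sum_{s,t=1}^T\mathrm k(|s-t|/h)z_sz_t},$$
with $Q(z)=\infty$ if the denominator is not positive.

**Assumption K.** The kernel $\mathrm k:[0,\infty)\to[0,1]$ is Lipschitz, has $\mathrm k(0)=1$, and vanishes on $[1,\infty)$. The bandwidth satisfies $h/T^{1/4}\to\infty$ and $h=O(T^{1/2})$.

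Set
$$\kappa_1=\int_0^1\mathrm k,\qquad \kappa_2=\int_0^1\mathrm k^2,\qquad \rho=\frac{\varphi h}{T},\qquad \epsilon_T=\varphi^{-1/2}+\rho .$$
Assumption K implies $\kappa_1>\kappa_2$.

Let $X_t^c=X_t-T^{-1}\sum_{s=1}^TX_s$. Let $(\hat\lambda_j,\hat v_j)$ be the eigenpairs of $\hat C=T^{-1}\sum_{t=1}^TX_t^cX_t^{c\prime}$, in decreasing order. The ordinary statistic for $H_0:\varphi=r$ is $\hat Q_r=Q\big((\langle X_t^c,\hat v_{r+1}\rangle)_t\big)$. It is compared with the upper $\alpha$-quantile $c_\alpha(r)$ of
$$\mathcal Q_r=\int_0^1\Big\{\mathsf W(s)-s\mathsf W(1)-\int_0^1 d\mathsf W\,\bar{\mathsf B}'\Big(\int_0^1\bar{\mathsf B}\bar{\mathsf B}'\Big)^{-1}\int_0^s\bar{\mathsf B}\Big\}^2ds .$$
Here $\mathsf W$ is a standard Brownian motion and $\bar{\mathsf B}$ is an independent demeaned $r$-dimensional one. Let $Z$ be standard normal, with upper $\alpha$-quantile $z_\alpha$.

**Proposition 3.1.** As $r\to\infty$, $\sqrt{r/2}\,(4r\mathcal Q_r-1)\to_dZ$. Hence $4rc_\alpha(r)=1+z_\alpha\sqrt{2/r}+o(r^{-1/2})$.

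**Theorem 3.1.** Suppose that Assumptions M and K hold, $\varphi\to\infty$ and $\rho\to0$. If the trends are exogenous, then
$$4\varphi\hat Q_\varphi=1+\sqrt{2/\varphi}\,Z_T+2\kappa_1\rho+o_p(\epsilon_T),\qquad Z_T\to_dZ .$$

The bias tends to zero. However, the null distribution has relative width $\varphi^{-1/2}$, so the bias matters as soon as $\varphi^{3/2}h/T$ does not vanish.

### 3.2 Modified FPCA

We recall Seo's construction for a hypothesized value $r$. Put $\hat P^N=\sum_{j\le r}\hat v_j\hat v_j'$, $\hat P^S=I-\hat P^N$ and $\hat{\mathcal E}_t=\hat P^N\Delta X_t+\hat P^SX_t^c$. Let
$$\hat\Omega=\frac1T\sum_{s,t}\mathrm k\Big(\frac{|t-s|}h\Big)\hat{\mathcal E}_s\hat{\mathcal E}_t',\qquad \hat\Gamma=\frac1T\sum_{s\le t}\mathrm k\Big(\frac{t-s}h\Big)\hat{\mathcal E}_s\hat{\mathcal E}_t',$$
with blocks taken relative to $\hat P^N$ and $\hat P^S$. Define
$$\Theta=(\hat\Omega^{NN})^\dagger\hat\Omega^{NS},\qquad \hat\Upsilon=\hat\Gamma^{NS}-\hat\Gamma^{NN}\Theta,\qquad X_t^+=X_t^c-\Theta'(\Delta X_t-\overline{\Delta X}).$$
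We subtract the sample mean $\overline{\Delta X}$ because, under endogeneity, this is needed for the null limit $\mathcal Q_r$ even when $r$ is fixed. Let $(\hat\mu_j,\hat w_j)$ be the decreasingly ordered eigenpairs of
$$\mathcal C=T^{-1}\sum_tX_t^+X_t^{+\prime}-\hat\Upsilon-\hat\Upsilon'.$$
The modified statistic is $\hat Q_r^+=Q\big((\langle X_t^+,\hat w_{r+1}\rangle)_t\big)$.

**Theorem 3.2.** Suppose that Assumptions M and K hold, $\varphi\to\infty$ and $\rho\to0$. Whether or not the trends are exogenous,
$$4\varphi\hat Q^+_\varphi=1+\sqrt{2/\varphi}\,Z_T-6(\kappa_1-\kappa_2)\rho+o_p(\epsilon_T),\qquad Z_T\to_dZ .$$

**Remark 3.1.** The bias is negative and free of nuisance parameters. It has three sources.

- Projecting out the trends lowers the denominator by the fraction $2\kappa_1\rho$, as in Theorem 3.1.
- Estimating $\Theta$ lowers the denominator by a further $2\kappa_2\rho$.
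- The estimated corrections cancel part of the noise in the score, which lowers the numerator by $(8\kappa_1-4\kappa_2)\rho$.

For the Bartlett kernel, the biases in Theorems 3.1 and 3.2 are exactly $\rho$ and $-\rho$.

A sequential procedure must also reject each of the $\varphi$ false hypotheses that precede the true one.

**Theorem 3.3.** Under the conditions of Theorem 3.2,
$$\max_{0\le r<\varphi}\frac1{(r+1)\min(\hat Q_r,\hat Q_r^+)}=O_p(\rho).$$

**Remark 3.2.** If $r<\varphi$, then $\hat\Omega^{NS}$ involves the levels of the remaining trends and need not be bounded. The correction can then dominate the eigenproblem, so $\hat w_{r+1}$ cannot be treated as a perturbation of $\hat v_{r+1}$. The proof instead bounds the singular values of $\Theta$ from below.

## 4. Application: estimating the number of trends

Let $\hat\varphi=\inf\{r:\hat Q_r\le c_\alpha(r)\}$ and $\hat\varphi^+=\inf\{r:\hat Q^+_r\le c_\alpha(r)\}$, where $\alpha\in(0,1)$ is fixed and $\inf\emptyset=\infty$.

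**Theorem 4.1.** Suppose that Assumptions M and K hold, $\varphi\to\infty$, $\varphi h/T\to0$ and $\varphi^{3/2}h/T\to\tau\in[0,\infty]$. Then $\Pr\{\hat\varphi<\varphi\}\to0$, $\Pr\{\hat\varphi^+<\varphi\}\to0$, and
$$\Pr\{\hat\varphi^+=\varphi\}\to\Pr\{Z\le z_\alpha+3\sqrt2\,(\kappa_1-\kappa_2)\tau\}.$$
If the trends are exogenous, then also
$$\Pr\{\hat\varphi=\varphi\}\to\Pr\{Z\le z_\alpha-\sqrt2\,\kappa_1\tau\}.$$

The next result shows that the order $T/h$ is sharp. It makes no assumption on the data.

**Proposition 4.1.** Let Assumption K hold, and suppose that the derivative of $x\mapsto\mathrm k(|x|)$ has total variation $v_{\mathrm k}<\infty$ on $\mathbb R$. There are nonrandom integers $r_T\sim v_{\mathrm k}T/(4h)$ such that, for every data set, $\hat\varphi$ and $\hat\varphi^+$ belong to $\{0,\dots,r_T\}\cup\{\infty\}$.

**Remark 4.1.** We have $r_T\sim T/h$ for the Bartlett kernel and $r_T\sim2T/h$ for the Parzen kernel. With $h=T^{1/3}$, one of the choices in Seo's simulations, the critical orders are $T^{4/9}$ for ordinary FPCA and $T^{2/3}$ for modified FPCA.

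**Remark 4.2.** For $\tau<\infty$, the expansions give size corrections. Multiplying $\hat Q_r^+$ by $1+6(\kappa_1-\kappa_2)rh/T$ restores asymptotic size $\alpha$. Under exogeneity, so does dividing $\hat Q_r$ by $1+2\kappa_1rh/T$.

## 5. Concluding remarks and some cautions

The bandwidth imposes an upper bound on the bottom-up procedure, and the modification is what lets the procedure approach that bound. Our proofs use Gaussianity, trends of comparable strength and the intercept specification. They do not cover a positive limit of $\varphi h/T$ below the bound in Proposition 4.1. The results are also asymptotic. The simulations of Seo (2020) show a substantial loss of power when $\varphi h/T$ is near $0.2$, so undercounting remains a concern in short samples.

# Mathematical Appendix

## A. Preliminaries

### A.1 Notation

Write $n=\varphi$, identify $\mathcal H^N$ with $\mathbb R^n$, and set
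$$\varsigma=T/\sqrt n,\qquad \delta=\sqrt{n/T}+\sqrt{h/T}+1/h .$$
Then $\delta=o(\epsilon_T)$, because
$$\sqrt{n/T}=n^{-1/6}\rho^{2/3}(T/h^4)^{1/6},\qquad \sqrt{h/T}=\sqrt{\rho/n},\qquad 1/h=n^{-1/3}\rho^{1/3}(T/h^4)^{1/3}.$$

Let $\Xi=(\Omega^{NN})^{1/2}$ on $\mathcal H^N$, $e_t=\Xi^{-1}\Phi(1)\varepsilon_t$ and $B=\Omega^{SN}\Xi^{-1}$. Two applications of the decomposition of Phillips and Solo (1992) give
$$d_t:=\Xi^{-1}P^N\Delta X_t=e_t+\Delta\eta_t,\qquad u_t:=P^S(X_t-\mu)=Be_t+\nu_t+\Delta\chi_t .$$
Here $\{e_t\}$ and $\{\nu_t\}$ are independent iid Gaussian sequences with covariances $I_n$ and $\Omega^{S.N}$. Put $\psi_t=\chi_t-B\eta_t$. Then $u_t^+:=u_t-Bd_t=\nu_t+\Delta\psi_t$ has covariance $\Sigma$.

Call $f_t=\sum_{j\ge0}\Psi_j\varepsilon_{t-j}$ *regular* if $\sum_j(1+j)(\|P^N\Psi_j\|+\|P^S\Psi_j\|_2)\le C$. All the series just defined are regular, as are their lags and differences.

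The data matrix of $f_t$ is $F:x\mapsto(\langle f_t,x\rangle)_{t=1}^T$, with a row $t=0$ added when needed. That of $\Delta f_t$ is $\Delta F$. We write $E,D,U,U^+$ for the data matrices of $e_t,d_t,u_t,u_t^+$, and keep the symbols $\eta,\nu,\chi,\psi$ for the others. The data matrices of $X_t^c,\Delta X_t,X_t^+$ are $\mathbf X,\mathbf D,\mathbf X^+$.

Let $L$ be the lower triangular matrix of ones. Define
$$H=I-\mathbf 1\mathbf 1'/T,\quad J=HL,\quad A=JJ',\quad Y=JE,\quad N=Y+H\eta,$$
$$V=TY(Y'Y)^{-1},\quad P=VY'/T,\quad M=H-P,\quad S_+=ME,\quad S_-=ME+V.$$
Thus $\mathbf X=N\Xi P^N+HUP^S$, and $P$ projects onto the random walks $Y$.

For centered $z$, $z'Az=\|Lz\|^2$. The nonzero eigenvalues of $A$ are $a_j=\{2\sin(\pi j/2T)\}^{-2}\asymp T^2/j^2$, $1\le j<T$. Their eigenvectors are $\mathbf c_j(t)=\sqrt{2/T}\cos\{\pi j(t-\frac12)/T\}$. Let $\Pi_m$ project onto $\mathbf c_1,\dots,\mathbf c_m$, and put $\Pi_m^\perp=H-\Pi_m$.

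Finally, let $K=(\mathrm k(|s-t|/h))_{s,t}$, so that $Q(z)=z'Az/(Tz'Kz)$. Let $K_+$ be its upper triangular part, including the diagonal, and $K_-=K-K_+$. Write $\operatorname{tr}_lW=\sum_sW_{s+l,s}$, and $\sigma_j$ for the $j$th singular value.

### A.2 Auxiliary lemmas

We use two standard Gaussian inequalities.

**(G1)** If $G$ is a $p\times q$ standard Gaussian matrix and $W$ is fixed, then with probability at least $1-2e^{-x^2/2}$ we have $\|WG\|\le\|W\|_2+(\sqrt q+x)\|W\|$ and, if $p\ge q$, $\sigma_q(G)\ge\sqrt p-\sqrt q-x$ (Davidson and Szarek, 2001; Halko et al., 2011).

**(G2)** If $g$ is a standard Gaussian vector, then $|g'Wg-\operatorname{tr}W|\le C(\sqrt x\|W\|_2+x\|W\|)$ with probability at least $1-2e^{-x}$ (Rudelson and Vershynin, 2013).

The conditions of Theorem 3.2 are in force. Lemmas A.2 and A.4 need only $n\to\infty$ and $n/T\to0$.

**Lemma A.1.** Let $F,G$ be regular and $W$ nonrandom.

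(i) $\mathbb EF'WG=\sum_l\operatorname{tr}_l(W)\,\mathbb E[f_{t+l}g_t']$, where $\sum_l(1+|l|)\|\mathbb E[f_{t+l}g_t']\|\le C$. Moreover,
$$F'WG-\mathbb EF'WG=O_p(\sqrt n\|W\|_2+n\|W\|),\qquad WF=O_p(\|W\|_2+\sqrt n\|W\|).$$
The first order improves to $O_p(\|W\|_2)$ if both series lie in $\mathcal H^S$.

(ii) $K\Delta F$ and $K_+'\Delta F$ are $O_p(\sqrt T)$. Each of $G'K\Delta F/T$, $E'K_+\Delta F/T$ and $(\Delta F)'K_+G/T-\mathbb E[f_tg_t']$ is $O_p(\delta)$.

*Proof.* (i) The formula for the mean is immediate. The vector $Fx$ has covariance at most $s_F(x)^2I$, where $s_F(x)=\sum_j\|\Psi_j'x\|$. Split each series into its two components. If both lie in $\mathcal H^N$, apply (G2) to $x'F'WGy$ on $1/4$-nets of the sphere with at most $9^n$ points. Otherwise sum the variances, each at most $2s_F(x)^2s_G(y)^2\|W\|_2^2$, over orthonormal bases. The sum of $s_F^2$ is $O(n)$ over a basis of $\mathcal H^N$ and $O(1)$ over a basis of $\mathcal H^S$. Replacing $W$ by $W'W$ gives the bound on $WF$.

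(ii) Summation by parts gives $K_+\Delta F=-F_{-1}+W_1F$ and $K_+'\Delta F=F+W_2F$, where $F_{-1}$ is the lagged series. Hence $K\Delta F=(W_1+W_2)F$. Each $W_i$ vanishes outside a band of width $O(h)$. Its entries are $O(1/h)$, except in one boundary column, where they are $O(1)$. Therefore $\|W_i\|=O(\sqrt h)$, $\|W_i\|_2^2=O(T/h+h)$ and $\operatorname{tr}_lW_i=O(T/h)$. Now apply (i) and $\mathbb E[e_tf_{t-1}']=0$. ∎

In particular, $F=O_p(\sqrt T)$, $KF=O_p(\sqrt{Th})$ and $F'G/T=\mathbb E[f_tg_t']+O_p(\delta)$. Both $F'KG$ and $F'K_+G$ are $O_p(T)$. Both $\Omega_E=E'KE/T$ and $\Gamma_E=E'K_+E/T$ equal $I+O_p(\sqrt\rho)$.

**Lemma A.2.** With probability at least $1-Ce^{-cn}$, for all $j\le n$ and $1\le m<T$,
$$\sigma_j(\Pi_{4n}Y)\ge\frac{cT\sqrt n}{j},\qquad \|Y\|\le CT\sqrt n,\qquad \|\Pi_m^\perp Y\|\le C\Big(\frac{T\sqrt n}m+\frac T{\sqrt m}\Big),\tag{A.1}$$
$$\|V\|\le C\sqrt n,\qquad \|A^{1/2}M\|\le CT/n,\qquad \|A^{1/2}V\|\le C\varsigma.\tag{A.2}$$

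*Proof.* The rows $a_i^{-1/2}\mathbf c_i'Y$ are independent standard Gaussian vectors. Apply (G1) to the $j\times n$ and $4j\times j$ corners of the first $4j$ rows. The $j$th singular value of these rows is then at least $\max(\sqrt n-\sqrt j,\sqrt j)-\sqrt n/4\ge\sqrt n/4$. The upper bounds in (A.1) follow from (G1) with $x=\sqrt{n+m}$. A union bound proves (A.1), and the bound on $V$ follows.

For the rest we argue as in Halko et al. (2011). Take $m=\lfloor n/2\rfloor$. By (G1), there is $R_1$ with $\Pi_mYR_1=\Pi_mA^{1/2}$ and $\|R_1\|\le C/\sqrt n$. Then $R_2=A^{1/2}-YR_1$ satisfies $R_2=\Pi_m^\perp R_2$, so $\|R_2\|\le CT/n$. Finally, $MA^{1/2}=MR_2$ and $V'A^{1/2}=TR_1+V'R_2$. ∎

**Lemma A.3.** Let $F$ be regular.

(i) $(I-M)F=O_p(\sqrt n)$ and $A^{1/2}MF=O_p(\varsigma)$.

(ii) $(I-M)\Delta F=O_p(\delta\sqrt n)$ and $A^{1/2}M\Delta F=O_p(\delta\varsigma)$.

(iii) $(I-M)K_\pm'E=O_p(h\sqrt n)$ and $A^{1/2}(MK_\pm'E-h\kappa_1S_\pm)=o_p(h\varsigma)$.

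(iv) $\operatorname{tr}\{(I-M)K\}=2\kappa_1nh\{1+o_p(1)\}$.

*Proof.* The terms involving the rank-one projection $I-H$ are bounded directly by Lemma A.1(i). Let $\bar A=a_n\Pi_n+\Pi_n^\perp A$, which has trace $O(\varsigma^2)$. For nonrandom $W$, put
$$|W|=\|\bar A^{1/2}W\|_2+\sqrt n\|\bar A^{1/2}W\|\le C\varsigma\|W\|,\qquad m_W=T^{-1}\mathbb E[E'J'\Pi_n^\perp WF].$$
We have $P=P\Pi_n+VY'\Pi_n^\perp/T$ and $M=M\Pi_n+\Pi_n^\perp-VY'\Pi_n^\perp/T$. Lemma A.1(i) and (A.2) therefore give
$$PWF=Vm_W+O_p(n|W|/T),\qquad A^{1/2}(MWF+Vm_W)=O_p(|W|).\tag{A.3}$$

To evaluate $m_W$ we use
$$\operatorname{tr}_l(\Pi_n^\perp J)=\pm T/2+O(n(1+|l|)),\tag{A.4}$$
with the plus sign exactly when $l\ge0$. The leading term comes from $J_{ts}=1\{t\ge s\}-(T-s+1)/T$. Each of the $n$ removed cosines contributes $O(1+|l|)$. Indeed, $\mathbf c_j'J\mathbf c_j=1/2$, the entries of $J'\mathbf c_j$ are $O(\sqrt T/j)$, and the increments of $\mathbf c_j$ are $O(jT^{-3/2})$.

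(i) Take $W=I$. By (A.4), $m_W=O(1)$.

(ii) Let $W$ be the $T\times(T+1)$ difference matrix, and let $W^\circ$ be $W$ with its first and last columns set to zero. Then $J'W^\circ$ maps $f$ to $(-f_{s-1}1\{s\ge2\})_s$, so $\|A^{1/2}W^\circ\|=1$. The diagonal entries of $\bar A$ are $O(T/n)$, so $\|\bar A^{1/2}(W-W^\circ)\|_2=O(\sqrt{T/n})$. Hence $|W|=O(\sqrt T)$. Also, $J'\Pi_n^\perp W-J'W^\circ$ has trace norm $O(n+\sqrt{T/n})$. Since $\mathbb E[e_tf_{t-1}']=0$, we get $m_W=O(\delta)$.

(iii) Take $F=E$, $W_\pm=K_\pm'/h-\kappa_1I$ and $m=\lceil n/\sqrt\rho\rceil$. A unit vector in $\operatorname{ran}\Pi_m$ has entries at most $\sqrt{2/T}\sqrt m$ and first differences of norm at most $\pi m/T$. Shifting it by up to $h$ places, with zero padding, changes it by $O(\sqrt{mh/T})=o(1)$. Thus $\|\Pi_mW_\pm\|=o(1)$. Since $m/n\to\infty$, it follows that $|W_\pm|=o(\varsigma)$. By (A.4), $m_{W_+}=o(1)$ and $m_{W_-}=-\kappa_1I+o(1)$. Apply (A.3).

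(iv) With the same $m$, (A.1) gives $\|P\Pi_m^\perp\|=O_p(\sqrt{n/m})$. Hence $\|PW_\pm\|=o_p(1)$, and $P$ has rank $n$. ∎

The next lemma supplies the constants. Its first part follows the leave-one-out argument of Dereziński et al. (2020). Their theorem requires $\operatorname{tr}A/\|A\|>n$, which fails here.

**Lemma A.4.** Let $p_1=\operatorname{tr}(AM)$ and $p_2=\operatorname{tr}(AMAM)$. Then
$$p_1=\frac{T^2-n^2}{4n}\{1+O_p(n^{-1})\},\qquad p_2=\frac{T^4}{16n^3}\{1+o_p(1)\},\qquad \|A^{1/2}S_\pm\|_2^2=\frac{T^2}2\{1+o_p(1)\}.$$
If $g$ is standard Gaussian and independent of $E$, then $(g'MAMg-p_1)/\sqrt{2p_2}\to_dZ$.

*Proof.* Write $O_*(x)$ for a variable whose $L^q$ norm is $O(x)$ for each fixed $q$. Let $\mathbf e_i,y_i,V_i$ be the $i$th columns of $E,Y,V$. Define $M_i,p_{1i},p_{2i}$ by omitting $y_i$. Partitioned regression gives
$$V_i=\frac{TM_iy_i}{y_i'M_iy_i},\qquad M=M_i-V_iy_i'M_i/T,\qquad P=\sum_iy_iV_i'/T .$$

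By (A.2) and $\|A\|\le T^2$, we have $\|M_iAM_i\|=O_*(T^2/n^2)$. The $j$th eigenvalue of this matrix lies between $a_{j+n-1}$ and $a_j$. Hence $c\varsigma^2\le p_{1i}=O_*(\varsigma^2)$. Conditionally on the other columns, $y_i'M_iy_i$ dominates $a_{2n}\chi^2_n$, so its reciprocal is $O_*(\varsigma^{-2})$. By (G2),
$$y_i'M_iy_i=p_{1i}+O_*(T^2n^{-3/2}),\qquad y_i'M_iAM_iy_i=p_{2i}+O_*(T^4n^{-7/2}).$$
Taking the ratio for the first statement below, and using interlacing for the second,
$$p_{1i}-p_1=p_{2i}/p_{1i}+O_*(T^2n^{-5/2}),\qquad 0\le p_{2i}-p_2=O_*(T^4n^{-4}).\tag{A.5}$$
The Efron–Stein inequality now gives $\operatorname{Var}p_1=O(T^4n^{-4})$ and $\operatorname{Var}p_2=O(T^8n^{-7})$.

*The mean of $p_1$.* Put $\gamma=n/\mathbb Ep_1$ and $R=(I+\gamma A)^{-1}$. Then $\operatorname{tr}(RP)=\sum_iy_i'M_iRy_i/y_i'M_iy_i$. The $i$th numerator has conditional mean $\operatorname{tr}(M_iRA)\in[0,p_{1i}]$, which is within $1/\gamma$ of $\operatorname{tr}(MRA)$. Its fluctuation is $O_*(T^2n^{-3/2})$, since $\|J'M_iRJ\|_2^2\le p_{1i}/\gamma$.

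Expand each ratio about the conditional means. The linear terms have mean zero and the remainder is $O_*(1/n)$. Using also the variance bound for $p_1$,
$$\mathbb E\operatorname{tr}(RP)=\gamma\,\mathbb E\operatorname{tr}(MRA)+O(1)=\operatorname{tr}(I-R)-n+\mathbb E\operatorname{tr}(RP)+O(1).$$
Comparing a monotone sum with its integral, we obtain
$$n+O(1)=\sum_{j<T}\frac{\gamma}{\gamma+4\sin^2(\pi j/2T)}=T\sqrt{\frac\gamma{\gamma+4}}+O(1).$$
Solving for $\gamma$ gives $\mathbb Ep_1=(T^2-n^2)\{1+O(1/n)\}/(4n)$.

*The mean of $p_2$.* Let $\bar p_1(m)$ and $\bar p_2(m)$ be the means when there are $m$ columns. By (A.5), $\bar p_2$ is nonincreasing, and for $|m-n|\le n^{2/3}$,
$$\bar p_1(m)-\bar p_1(m+1)=\bar p_2(m)/\bar p_1(m)+O(T^2n^{-5/2}).$$
Sum separately over the $\lfloor n^{2/3}\rfloor$ values of $m$ on each side of $n$. The formula for $\bar p_1$ then bounds $\bar p_2(n)$ above and below by $\{1+o(1)\}T^4/(16n^3)$.

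*The norms of $S_\pm$.* Since $L+L'=I+\mathbf 1\mathbf 1'$, we have $\operatorname{tr}(WJ)=\frac12\operatorname{tr}W$ for symmetric $W=HWH$. Thus $y_i'M_i\mathbf e_i=(T-n)/2+O_*(\varsigma)$, and the $i$th column of $S_\pm$ is
$$M_i\mathbf e_i\mp\{\tfrac12+O_*(n/T+n^{-1/2})\}V_i .$$
Up to errors $O_*(T+T^2n^{-3/2})$, the quantities $\mathbf e_i'M_iAM_i\mathbf e_i$, $V_i'AV_i$ and $\mathbf e_i'M_iAV_i$ equal $p_1$, $T^2p_2/p_1^2$ and $0$. Summing over $i$ gives $n\{T^2/(4n)+T^2/(4n)\}+o_p(T^2)$.

*Normality.* Given $E$, $g'MAMg$ is a weighted sum of independent $\chi_1^2$ variables, with mean $p_1$ and variance $2p_2$. The largest weight is $O_p(T^2/n^2)=o_p(\sqrt{p_2})$, so Lyapunov's theorem applies. ∎

## B. Proofs of the main results

**Proof of Proposition 3.1.** For fixed $n$, $T^{-2}g'MAMg\to_d\mathcal Q_n$ as $T\to\infty$. This is Shin's (1994) limit for the residuals of white noise regressed on an intercept and $n$ independent random walks. Choose $T=T_n\ge n^2$ so large that, after the map $x\mapsto\sqrt{n/2}(4nx-1)$, the two laws are within $1/n$ in the bounded Lipschitz metric. Then apply Lemma A.4. ∎

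**Proof of Theorem 3.2.** Let $\mathsf f$ denote any finite sum of terms $F\cdot O_p(\delta)$ with $F$ regular. In the following claim, $\beta$ and $y$ may be random vectors or operators, and $Fy$ may be a finite sum of such terms.

*Claim 1.* Suppose that $z=N\beta+HFy$, where $F$ is regular, $y=O_p(1)$ and $N'z/T=O_p(1)$. Then $\beta=O_p(n/T)$ and
$$Pz=V\{N'z/T-\mathbb E[\eta_tf_t']y+O_p(\delta)\},$$
$$Y\beta=Pz-PFy+O_p(\delta\sqrt n),\qquad A^{1/2}Mz=A^{1/2}MFy+O_p(\delta\varsigma).$$

Indeed, $\eta=o_p(\varsigma)$, so with probability tending to one $\sigma_n(N)\ge c\varsigma$ and $\|Y\beta\|\le2\|N\beta\|$. By Lemma A.3(i),
$$\|N\beta\|^2=\|\beta'N'z-\beta'Y'PFy-\beta'\eta'HFy\|=O_p(T\|\beta\|+\sqrt n\|Y\beta\|)=O_p(\sqrt n)\|N\beta\|.$$
Hence $Y\beta=O_p(\sqrt n)$ and $\beta=O_p(n/T)$. It follows that $\eta'N\beta=O_p(n)$, and so $\eta'z/T=\mathbb E[\eta_tf_t']y+O_p(\delta)$. The three formulas now follow from $Pz=V(N'z-\eta'z)/T$ and Lemma A.3(i).

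*Step 1: the preliminary projections.* We have $\hat\lambda_{n+1}\le\|U\|^2/T=O_p(1)$ and
$$N'\mathbf X\hat P^S/T=\Xi^{-1}(P^N\hat P^S)\hat C\hat P^S.$$
Apply Claim 1 to $z=\mathbf X\hat P^S$. It gives $P^N\hat P^S=O_p(n/T)$, and hence $\hat P^N-P^N=O_p(n/T)$ because the ranks agree. The last display is therefore $O_p(n/T)$. Claim 1 and Lemma A.3(ii) yield
$$\mathbf X\hat P^S=(U-R)P^S+R_*+\mathsf f,\qquad R=(I-M)(EB'+\nu)+V\mathbb E[\eta_tu_t'].\tag{B.1}$$
Both $R=O_p(\sqrt n)$ and $R_*=O_p(\delta\sqrt n)$ have range in $\operatorname{ran}(I-M)$.

Let $\mathcal G=\sigma(E,(I-M)\nu)$. Then $R$ is $\mathcal G$-measurable. The conditional law of $M\nu$ given $\mathcal G$ is its centered Gaussian law given $E$.

*Step 2: the estimated corrections.* Define
$$\xi_\pm=E'K_\pm(\nu-R)/T=E'K_\pm M\nu/T+\zeta_\pm,\qquad b=\Omega_E^{-1}(\xi_++\xi_-).$$
The $\zeta_\pm$ are $\mathcal G$-measurable, and they are $O_p(\rho)$ by Lemma A.3(iii). By the independence of $\nu$ and $E$, $\xi_\pm$ and $b$ are $O_p(\sqrt\rho)$.

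Now $\hat\Omega^{NN}=\hat P^N\mathbf D'K\mathbf D\hat P^N/T$ and $\hat\Omega^{NS}=\hat P^N\mathbf D'K\mathbf X\hat P^S/T$. The same formulas hold for $\hat\Gamma$ with $K_+$ in place of $K$. Replacing $\hat P^N$ by $P^N$ costs $O_p(n/T)$. This also applies to the pseudo-inverse, since the nonzero eigenvalues are bounded away from zero. Insert (B.1), $U=DB'+U^+$ and $D=E+\Delta\eta$. Lemmas A.1(ii) and A.3(iii) give
$$\Theta=\Xi^{-1}(B'+b)P^S+O_p(\delta),\tag{B.2}$$
$$\hat\Upsilon=\Xi\big\{\xi_+-\Gamma_Eb+\mathbb E[\eta_tu_t^{+\prime}]-\mathbb E[\eta_td_t']b\big\}P^S+O_p(\delta).\tag{B.3}$$

*Step 3: the tested score.* Write $\hat w=\hat w_{n+1}$, $\hat\mu=\hat\mu_{n+1}$, $x=P^S\hat w$ and $\beta=\Xi P^N\hat w$. By (B.2), the score is
$$z=\mathbf X^+\hat w=N\beta+H(U^+-Db)x+H\mathsf f .$$
The min–max principle gives $-2\|\hat\Upsilon\|\le\hat\mu\le\|P^S\mathcal CP^S\|=O_p(1)$. Hence $\|z\|^2/T=\hat\mu+2\langle\hat\Upsilon\hat w,\hat w\rangle=O_p(1)$, and $P^S\mathbf X'z/T=O_p(1)$.

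Applying $\hat P^N$ to the eigenvalue equation gives
$$\hat P^N\mathbf X'z/T=\hat\Upsilon\hat w+\hat\mu\hat P^N\hat w .$$
Thus $N'z/T=O_p(1)$, and Claim 1 gives $\beta=O_p(n/T)$. Returning to the same equation, $N'z/T=\Xi^{-1}P^N\hat\Upsilon\hat w+O_p(n/T)$. The expectations in (B.3) cancel those in Claim 1, leaving
$$Pz=V\{(\xi_+-\Gamma_Eb)x+O_p(\delta)\}.$$
Together with Lemma A.3(ii), Claim 1 now gives two representations:
$$A^{1/2}z=A^{1/2}\{M\nu-MEb+V(\xi_+-\Gamma_Eb)\}x+O_p(\delta\varsigma),\tag{B.4}$$
$$z=(M\nu-Eb)x+(\Delta\psi-\Delta\eta\,b)x+\mathsf f+z_*,\tag{B.5}$$
where $z_*\in\operatorname{ran}(I-M)$ and $z_*=o_p(\sqrt n)$.

We next identify $x$. Since $\hat P^N\hat w=o_p(1)$, (B.5) gives $\hat\mu=\langle\Sigma x,x\rangle+o_p(1)$. Consider unit vectors $v=\Xi^{-1}\beta_0+\theta w$ in the $(n+1)$-dimensional space $\mathcal H^N\oplus\operatorname{span}(w)$. Uniformly in $v$,
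$$\mathbf X^+v=N\beta_0+\theta HU^+w+o_p(\sqrt T),\qquad \beta_0'N'U^+w=O_p(\sqrt n)\|N\beta_0\|.$$
Consequently,
$$\langle\mathcal Cv,v\rangle\ge\|\Sigma\|+c(T/n)\|\beta_0\|^2-O_p(\|\beta_0\|)-o_p(1)\ge\|\Sigma\|-o_p(1).$$
So $\hat\mu\ge\|\Sigma\|-o_p(1)$. The eigenvalue gap gives $x=w+o_p(1)$ after a choice of sign. Put $\omega=\langle\Omega^{S.N}x,x\rangle$.

*Step 4: the numerator.* Let $\tilde S_-=(ME+V\Gamma_E)\Omega_E^{-1}$ and $\tilde S_+=\tilde S_--V$. Then $A^{1/2}(\tilde S_\pm-S_\pm)=O_p(\sqrt\rho\,\varsigma)$. Equation (B.4) reads
$$A^{1/2}z=\mathcal L\nu x+\zeta x+O_p(\delta\varsigma),\qquad \mathcal L=A^{1/2}\Big(M-T^{-1}\sum_\pm\tilde S_\pm E'K_\pm M\Big),$$
where $\zeta=-A^{1/2}\sum_\pm\tilde S_\pm\zeta_\pm$ is $\mathcal G$-measurable and $O_p(\rho\varsigma)$.

The matrix $\mathcal L$ depends only on $E$. It differs from $A^{1/2}M$ by a matrix of rank at most $2n$ and norm $O_p(\sqrt\rho\,T/n)$. Hence
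$$\mathcal L=O_p(T/n),\qquad \mathcal L\nu=O_p(\varsigma),\qquad \|\mathcal L'\mathcal L-MAM\|_2=o_p(\varsigma^2/\sqrt n).$$
Conditioning on $\mathcal G$ gives $\langle\mathcal L\nu w,\zeta w\rangle=O_p(\rho\varsigma^2/\sqrt n)$. Replacing $w$ by $x$ adds $o_p(\rho\varsigma^2)$. Applying Lemma A.1(i) to $\nu$ conditionally on $E$, we obtain
$$z'Az=\omega\{\|\mathcal L\|_2^2+\sqrt{2p_2}\,Z_T\}+o_p(\epsilon_T\varsigma^2).$$
Here $Z_T$ is the asymptotically normal variable of Lemma A.4, with $g=\nu w/\langle\Omega^{S.N}w,w\rangle^{1/2}$.

It remains to evaluate $\|\mathcal L\|_2^2$. For $i,j\in\{+,-\}$, Lemmas A.1(i) and A.3(iii) give
$$E'K_iMK_j'E=Th\,[\kappa_21\{i=j\}I+o_p(1)].\tag{B.6}$$
Expand the squared norm. Use Lemma A.3(iii) for the cross terms and (B.6) for the quadratic terms:
$$\|\mathcal L\|_2^2=p_1-\frac hT(2\kappa_1-\kappa_2)\sum_\pm\|A^{1/2}S_\pm\|_2^2+o_p(Th).$$
By Lemma A.4,
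$$z'Az=\frac{\omega T^2}{4n}\big\{1+\sqrt{2/n}\,Z_T-(8\kappa_1-4\kappa_2)\rho+o_p(\epsilon_T)\big\}.\tag{B.7}$$

*Step 5: the denominator.* Insert (B.5) into $z'Kz/T$. Terms containing $\mathsf f$ or a differenced series are $O_p(\delta)$, by Lemma A.1 and $(I-M)\nu=O_p(\sqrt n)$. The remaining terms containing $z_*$ are $o_p(\rho)$, because $\|K\|=O(h)$ and both $(I-M)KE$ and $(I-M)KM\nu$ are $O_p(h\sqrt n)$. The last of these bounds follows by conditioning on $E$.

Since $b=E'KM\nu/T+O_p(\rho)$, we are left with
$$z'Kz/T=\langle\nu'W\nu x,x\rangle+o_p(\epsilon_T),\qquad W=MKM/T-MKEE'KM/T^2 .$$
Here $\|W\|_2=O_p(\delta)$. Lemma A.3(iv) and (B.6) evaluate the trace of $W$, and hence
$$z'Kz/T=\omega\{1-2(\kappa_1+\kappa_2)\rho+o_p(\epsilon_T)\}.\tag{B.8}$$
The theorem follows from (B.7) and (B.8). ∎

**Proof of Theorem 3.1.** The condition $\Omega^{NS}=0$ gives $B=0$. Telescoping then gives $\Gamma^{NS}=\Xi\,\mathbb E[\eta_tu_t']$, so this expectation vanishes. Thus (B.2) and (B.3) hold with $\Theta,\hat\Upsilon,b,\xi_\pm$ all replaced by zero, which is ordinary FPCA. Steps 3–5 apply with $\mathcal L=A^{1/2}M$, $\zeta=0$ and $W=MKM/T$. The term in $\rho$ disappears from (B.7) and becomes $-2\kappa_1\rho$ in (B.8). ∎

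**Proof of Theorem 3.3.** We work on an event of probability arbitrarily close to one, on which the finitely many $O_p$ bounds used below hold with fixed constants. Fix $j\le n$, and let $\hat P=\hat P^N$, $\Theta$, $\hat\Upsilon$ and $\mathcal C$ refer to $r=j-1$. All bounds are uniform in $j$.

Write $\mathbf X=Y\Xi P^N+HF$ and $\mathbf D=E\Xi P^N+\Delta F$, with $F$ regular. Since $F=O_p(\sqrt T)$, (A.1) holds for $\mathbf X$ as well as $Y$. In particular, $\hat\lambda_j\ge cTn/j^2$. Put
$$\ell(v)=\|\mathbf Xv\|^2/T,\qquad \Lambda=1+nh^2/T .$$
Note that $\Lambda\le Ch$ and $\Lambda=o(T/n)$.

The vector $\mathbf Xv-Fv$ lies in $\operatorname{ran}(I-M)$. Hence Lemmas A.1 and A.3(iii) give, for $W\in\{K,K_+,HK\}$,
$$\|\mathbf D'W\mathbf Xv\|\le C\sqrt{T\Lambda}\,(\|\mathbf Xv\|+\sqrt T\|v\|).\tag{B.9}$$
On $\operatorname{ran}\hat P$, the operator $\hat\Omega^{NN}$ is a compression of its counterpart for $r=n$, so its eigenvalues lie in $[c,C]$. Also $\|\hat\Gamma^{NN}\|\le C$ and $\ell((I-\hat P)v)\le\ell(v)$. Therefore, for unit $v$,
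$$\|\Theta v\|^2+\|\hat\Upsilon v\|^2\le C\Lambda\{\ell(v)+1\}.\tag{B.10}$$

We use two claims, which are proved afterwards.

*Claim 2.* For unit $v$, $\ c\{\ell(v)+\|\Theta v\|^2\}-C\Lambda\le\langle\mathcal Cv,v\rangle\le C\Lambda\{\ell(v)+1\}$.

*Claim 3.* If $nh^2\ge T$, there is $c_0>0$ such that, with probability arbitrarily close to one, $\hat\mu_j\ge ch^2n/j$ for all $j\le c_0n$.

Let $\ell=\ell(\hat w_j)$. We show that $\ell\ge cT/j$. Claim 2 gives $\hat\mu_j\ge cTn/j^2$ and $\ell+1\ge c\hat\mu_j/\Lambda$. This suffices if $nh^2<T$. If $nh^2\ge T$, Claim 3 covers $j\le c_0n$.

For $j>c_0n$, use $\hat\mu_j\hat w_j\hat w_j'\preceq\mathcal C+C\Lambda I$. Testing this inequality on $\mathcal H^S$ gives $\|P^S\hat w_j\|^2\le C\Lambda/\hat\mu_j=o(1)$. Then (A.1) yields $\ell\ge cT/n\ge cc_0T/j$.

Now let $z=\mathbf X\hat w_j-H\mathbf D\Theta\hat w_j$ and $m=\lceil C_1\sqrt{Tn/\ell}\,\rceil$. Since $cT/n\le\ell\le CTn$, a large constant $C_1$ makes $\|\Pi_m^\perp\mathbf X\|^2\le T\ell/4$ by (A.1). Moreover $m=O(n)$, so $\Pi_m\mathbf D=O_p(\sqrt n)$. By (B.10), $\|\Pi_m\mathbf D\Theta\hat w_j\|^2=o_p(T\ell)$. Thus
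$$z'Az\ge a_m\|\Pi_mz\|^2\ge cT^2\ell^2/n .$$
On the other hand, (B.9), (B.10) and $\|\mathbf D'HKH\mathbf D\|\le CT$ give $|z'Kz|\le CT\ell(h+\Lambda)\le CTh\ell$. Hence
$$\hat Q^+_{j-1}\ge c\ell/(nh)\ge c/(j\rho).$$
The same argument with $\Theta=0$ and $\ell=\hat\lambda_j$ covers $\hat Q_{j-1}$.

*Proof of Claim 2.* The upper bound follows from (B.10). For the lower bound, (A.1) gives $\|\Pi_{4n}\mathbf Xv\|\ge c\|\mathbf Xv\|-C\sqrt T$. By (B.10), $\|\Pi_{4n}\mathbf D\Theta v\|^2=o(T)\{\ell(v)+1\}$. So $\|\mathbf X^+v\|^2/T\ge c\ell(v)-C$.

The transfer function of $d_t$ is uniformly Lipschitz and is a coisometry at frequency zero, so $\operatorname{Cov}(d_t)\succeq cI$. By Step 1 of the proof of Theorem 3.2, unit vectors in $\operatorname{ran}\hat P$ are within $o_p(1)$ of $\mathcal H^N$. Therefore
$$c\sqrt T\|\Theta v\|\le\|H\mathbf D\Theta v\|\le\|\mathbf X^+v\|+\|\mathbf Xv\|.$$
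Finally, by (B.10), $2|\langle\hat\Upsilon v,v\rangle|$ is at most an arbitrarily small multiple of $\ell(v)$ plus $C\Lambda$.

*Proof of Claim 3.* For $j=1$, we have $\hat\mu_1=\hat\lambda_1\ge cTn\ge ch^2n$. Let $j\ge2$ and $m=qj\le n$, where $q$ is a large integer. Constants do not depend on $q$ until it is fixed. Let $\mathcal S$ be the span of $\mathbf 1$, $L\mathbf 1$ and $\mathbf c_i,L\mathbf c_i$ for $i\le m$. We first show that the leading scores are as rough as a random walk:
$$\vartheta:=\|\Pi_m^\perp\mathbf X\hat P\|\le\frac{CT}{\sqrt m},\qquad \operatorname{dist}(\mathbf Xv,\mathcal S)\ge\frac{cT}{\sqrt m}\quad\text{for unit }v\in\operatorname{ran}\hat P.\tag{B.11}$$

The $m$-dimensional space $\mathcal V=\operatorname{ran}(\Xi Y'\Pi_m)$ is independent of $\Pi_m^\perp Y$. By (G1), both bounds in (B.11) hold with $\mathcal V$ in place of $\operatorname{ran}\hat P$, outside an event of probability $Ce^{-cm}$. For the lower bound, project onto a $4m$-dimensional subspace of $\mathcal S^\perp\cap\operatorname{ran}\Pi_{8m}$, on which the columns of $Y$ have covariance at least $a_{8m}I$. The contribution of $F$ is $o(T/\sqrt m)$. The exceptional probabilities have an arbitrarily small sum over $j$ when $q$ is large.

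To transfer the bounds, put $\sigma=(T\hat\lambda_j)^{1/2}\ge cT\sqrt n/j$. Write a unit $v\in\operatorname{ran}\hat P$ as $\mathbf X'\mathbf Xv_*$ with $v_*\in\operatorname{ran}\hat P$. Then $\|v_*\|\le\sigma^{-2}$ and $\|\mathbf Xv_*\|\le\sigma^{-1}$. The vector $v_0=\Xi Y'\Pi_m\mathbf Xv_*$ lies in $\mathcal V$, and
$$v-v_0=F'\Pi_m\mathbf Xv_*+\mathbf X'\Pi_m^\perp\mathbf Xv_* .$$
Since $\|\Pi_nF\|\le C\sqrt n$ and $\|\Pi_m^\perp\mathbf X\|\le C\sigma/q$,
$$\|v-v_0\|\le C(\sqrt n+\vartheta/q)/\sigma\le\tfrac12,\qquad \|\Pi_m^\perp\mathbf X(v-v_0)\|\le C(\sqrt n+\vartheta/q^2).$$
Thus $\vartheta\le CT/\sqrt m+C\vartheta/q^2$. For large $q$, both parts of (B.11) follow.

Next, for unit $v\in\operatorname{ran}\hat P$, choose $\tilde v\in\operatorname{ran}\hat P$ so that $y=HK\mathbf Dv/h-\mathbf X\tilde v$ is orthogonal to $\operatorname{ran}(\mathbf X\hat P)$. Then
$$\hat\Omega^{SN}v=(h/T)\mathbf X'y,\qquad \|y\|\le C\sqrt T .$$
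Because $nh^2\ge T$, (B.9) gives $\|\mathbf X\tilde v\|^2=\langle\mathbf X\tilde v,K\mathbf Dv\rangle/h\le C\sqrt n\|\mathbf X\tilde v\|$. Hence $\|\tilde v\|\le Cj/T$.

Cumulating the columns of $K$ gives $LK/h=\bar\kappa L+\mathbf 1\mathbf b'+W_3$ for some vector $\mathbf b$. Here $\bar\kappa\to2\kappa_1$, and $W_3$ has bounded entries in a band of width $O(h)$. Lemma A.1(i) gives $\|W_3\mathbf D\|\le C\sqrt{Th}=o(\varsigma)$. Since $L\mathbf Dv-\mathbf Xv$ is a constant vector,
$$Ly\in\bar\kappa\mathbf Xv+W_3\mathbf Dv-L\Pi_m^\perp\mathbf X\tilde v+\mathcal S .$$
The third term has norm at most $(T/m)\vartheta\|\tilde v\|\le C\vartheta/q$. Fix $q$ large. Then (B.11) gives $\|A^{1/2}y\|=\|Ly\|\ge cT/\sqrt j$.

We also have $\|K\Delta F\|/h\le C\sqrt n$, so (A.2) and Lemma A.3 give $\|A^{1/2}My\|\le C\varsigma$. From $y=My+VY'y/T$ and $\|Y'y\|\le C(\|\mathbf X'y\|+T)$, we obtain
$$cT/\sqrt j\le C\varsigma+C\|\mathbf X'y\|/\sqrt n .$$
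For $j\le c_0n$ with $c_0$ small, this implies $\|\hat\Omega^{SN}v\|\ge ch\sqrt{n/j}$.

Hence $\Theta$ has $j-1$ singular values of at least $ch\sqrt{n/j}$, and $\Theta\hat v_1=0$. On the $j$-dimensional space $\operatorname{span}(\hat v_1)\oplus\operatorname{ran}\Theta'$, Claim 2 bounds the Rayleigh quotient of $\mathcal C$ below by $c\min(Tn,h^2n/j)-C\Lambda$. As $h^2=O(T)$ and $\Lambda\le2nh^2/T$, this is at least $ch^2n/j$. ∎

**Proof of Theorem 4.1.** By Proposition 3.1, $(r+1)c_\alpha(r)$ is bounded. Theorem 3.3 then shows that all $r<\varphi$ are rejected with probability tending to one. At $r=\varphi$, compare the expansions in Theorems 3.1 and 3.2 with that of $c_\alpha(\varphi)$, using $\rho\sqrt{\varphi/2}\to\tau/\sqrt2$. If $\tau=\infty$, the bias dominates the other terms, because $\kappa_1>\kappa_2>0$. ∎

**Proof of Proposition 4.1.** Let $z$ be centered and put $k_l=\mathrm k(|l|/h)$. Summing by parts twice, as in Kiefer and Vogelsang (2002), gives
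$$z'Kz=\sum_{s,t}(Lz)_s(Lz)_t\,(2k_{s-t}-k_{s-t-1}-k_{s-t+1}).$$
The second differences of $k_l$ have absolute sum at most $v_{\mathrm k}/h$. Hence $z'Kz\le(v_{\mathrm k}/h)\|Lz\|^2$, and $Q(z)\ge h/(v_{\mathrm k}T)$. A hypothesis $r$ can therefore be accepted only if $c_\alpha(r)\ge h/(v_{\mathrm k}T)$. By Proposition 3.1, the largest such $r$ is asymptotic to $v_{\mathrm k}T/(4h)$. ∎
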